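# Minimax Limits of Distributed Dynamic Convex Optimization under Gaussian Link Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study networks whose agents receive private, time-varying convex functions with a common zero and hear one another's estimates through white Gaussian noise. Cavalcante and Stańczak gave conditions under which a damped two-step subgradient method converges in such networks. We ask how much any other protocol can gain over it. The functions are non-negative and 1-Lipschitz, and the loss is squared cost plus squared disagreement, summed over a known horizon $T$.

Let $M$ be the dimension, $D$ a bound on the norm of a solution, and $\sigma^2$ the noise power per agent, and suppose that $\rho=D\sqrt T/\sigma\ge1$. We prove that every causal protocol, whatever memory or coding it uses, has worst-case loss per agent at least a universal constant times $D^2+\sigma^2\Lambda(M+\Lambda)$, where $\Lambda=\ln(1+\rho/M)$. For $\rho\le M$ the bound has order $D^2+D\sigma\sqrt T$, and the two-step method attains it up to a factor of the order of the inverse spectral gap.

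For fixed symmetric weights and fixed $D/\sigma$, the bound is tight within a factor $O(\ln 2M)$ for all $\rho\ge1$. If $M\ge2$ is also fixed, the minimax loss grows as $\ln^2T$. The two-step method then still loses order $\sqrt T$, for all deterministic gains and all deterministic step sizes bounded away from zero.

## I. Introduction

In many distributed estimation tasks, measurements keep arriving at each agent, and the network must agree on a parameter consistent with all of them. Each measurement is encoded by a convex function that vanishes on the consistent parameters. The method of [1] treats these problems by alternating two steps:

1. *Local optimization:* each agent takes a subgradient projection step for its current function.
2. *Consensus:* each agent moves a fraction $\beta[i]$ of the way toward a noisy average of nearby estimates.

Earlier studies had covered time-varying functions with perfect links [2] and fixed functions with noisy links [3]. The study in [1] handles both, and [4] extends it to more general wireless channels. Their guarantees are asymptotic. Rates for particular algorithms with noisy links are known in the static case [5], [6]. These results leave open whether damped averaging is a good use of the links, or whether agents would do much better by storing old functions and coding messages into their estimates.

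Existing lower bounds do not answer this question. Those in [7], [8] concern the computation of a function of fixed initial data. Regret bounds for online optimization with limited communication [9], [10] allow functions without a common minimizer. With a common zero, a single agent has bounded cumulative squared cost, so a different source of difficulty is needed. The closest results in technique are the bounds of order $M^2$ bits for distributed linear systems [11] and for approximate null vectors in a stream [12]. In both, the data are split between parties and only a final answer is required. In our examples one party holds all the data, and the final answer is cheap to send. The expense comes from staying close to the feasible set while it shrinks.

We give what is, to our knowledge, the first lower bound over all protocols for the model of [1]. For Gaussian noise, quadratic loss, a fixed network and fixed $D/\sigma$, it shows that the two-step method is order-optimal up to horizons of order $M^2$. For fixed symmetric weights, we also show that coding nearly attains the bound at longer horizons, and that the order $\sqrt T$ requires time variation and noise together.

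The main new argument is Lemma 2.2. Several other ideas are borrowed:

- Bounding information by signal energy is the principle behind capacity per unit cost [13].
- The cost of unknown arrival times was studied in [14].
- Nested sets with unpredictable signs are standard in convex body chasing [15].
- Cutting planes with quantized subgradients go back to [16].

Section II collects known results, and Section III defines the minimax problem. Section IV presents the lower bound and compares it with the two-step method. Section V constructs the coded protocols.

## II. Preliminaries

Norms are Euclidean, $\mathcal B(r)$ is the closed ball of radius $r$ about the origin, and $d(x,C)$ and $\operatorname{proj}_Cx$ denote the distance to and projection onto a closed convex set $C$. Mutual information $\mathsf I(\cdot\,;\cdot)$ is measured in nats. For $N$ agents, $J=(N^{-1}\mathbf 1\mathbf 1^\top)\otimes I_M$ is the projection onto the consensus subspace.

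**Fact 1** (Fano's inequality; see [17]): Let $U,Y,G$ be random variables. Suppose that $\Pr((U,y,G)\in\mathcal A\mid G)\le e^{-\kappa}$ for every fixed $y$. Then
$$\mathsf I(U;Y\mid G)\ge\kappa\Pr((U,Y,G)\in\mathcal A)-\ln2 .$$

**Fact 2:**

1. A half-space whose boundary contains the centroid of a convex body contains at least a fraction $1/e$ of its volume [18].
2. A convex body in $\mathbb R^M$ with centroid $0$ has an invertible linear image lying between $\mathcal B(1)$ and $\mathcal B(M)$ [19].
3. If $G$ is a matrix with $M$ linearly independent columns, then $\{v:\|Gv\|_\infty\le\tau\}$ has volume at least $(2\tau)^M/\sqrt{\det G^\top G}$ [20].

**Fact 3** ([21, Proposition 2]): Let $F$ be convex with 1-Lipschitz gradient, and let $x^\star$ minimize $F$ over $\mathcal B(D)$. Starting from $x_0=w_0=0$, set
$$x_j=\operatorname{proj}_{\mathcal B(D)}\big(w_{j-1}-\nabla F(w_{j-1})-e_j\big),\qquad w_j=x_j+\tfrac{j-1}{j+2}(x_j-x_{j-1}).$$
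Then $F(x_t)-F(x^\star)\le2(t+1)^{-2}\big(D+2\sum_{j\le t}j\|e_j\|\big)^2$.

## III. Problem Formulation

There are $N\ge2$ agents, and time runs over $i=1,\dots,T$. The numbers $T$, $D>0$ and $\sigma>0$ are known. A *problem* is a deterministic family of functions $\Theta_k[i]$ satisfying the following.

**Assumption 1:** Each $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ is convex and 1-Lipschitz. The set $\Upsilon^\star$ of common zeros contains a point $h^\star\in\mathcal B(D)$.

At time $i$, agent $k$ learns $\Theta_k[i]$ and produces an estimate $z_k[i]$. With $z[i]$ the vector of stacked estimates, it then receives the $k$th block of
$$y[i]=P[i]z[i]+n[i].$$

**Assumption 2:** The noise $n[i]$ is Gaussian with mean zero and covariance $s^2I$, where $s^2=\sigma^2/M$. All matrices $P[i]$ and vectors $n[i]$ are mutually independent. For some $\delta\in(0,1]$ and all $v$ and $i$,
$$P[i]J=J,\qquad E\|P[i]v\|^2\le\|v\|^2,\qquad v^\top(I-EP[i])v\ge\delta\|(I-J)v\|^2.\tag{1}$$

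The $\epsilon$-random consensus matrices of [1] satisfy (1) with $\delta=1-\sqrt{1-\epsilon}$, by Definition 1 and Lemma 1 there.

**Definition 1:** A *protocol* specifies each $z_k[i]$ as a measurable function of $\Theta_k[1],\dots,\Theta_k[i]$, of $y_k[1],\dots,y_k[i-1]$, and of a shared random variable $\xi$ independent of the links. Its *loss* on a problem is
$$\mathcal L=\frac1N\sum_{i=1}^TE\Big[\sum_{k=1}^N\Theta_k[i](z_k[i])^2+\|(I-J)z[i]\|^2\Big].\tag{2}$$
The minimax loss $\mathcal L^\star$ is the infimum over protocols of the supremum of $\mathcal L$ over problems.

Squared cost and squared disagreement are the two quantities controlled in the convergence proof of [1]. Definition 1 places no limit on memory or computation, and estimates may be infeasible or arbitrarily large.

The two-step method is the protocol
$$h_k[1]=0,\qquad z_k[i]=h_k[i]-\mu_k[i]\alpha_k[i],\qquad h_k[i+1]=(1-\beta[i])z_k[i]+\beta[i]y_k[i].\tag{3}$$
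Here $\alpha_k[i]=\Theta_k[i](h_k[i])\,g/\|g\|^2$, where $g$ is a subgradient at $h_k[i]$ and $0/0:=0$. We write $\psi[i]$ for the stacked vectors $h_k[i]$, and we set
$$\rho=\frac{D\sqrt T}{\sigma},\qquad\Lambda=\ln\Big(1+\frac\rho M\Big),\qquad\Gamma=D^2+\sigma^2\Lambda(M+\Lambda).$$

## IV. The Lower Bound

We first reduce the network to a single observer. A *chain* is a sequence of closed convex sets $C[1]\supset\dots\supset C[T]$ that meet $\mathcal B(D)$ and are determined by a random variable $W$. A *tracker* consists of an observation $Y$ and points $x[1],\dots,x[T]$ that are functions of $Y$. It must be causal: each $x[i]$ is also a function of $C[1],\dots,C[i]$ and of one random element independent of $W$. Its error and information are
$$\mathcal E=\sum_{i=1}^TE\,d(x[i],C[i])^2,\qquad\mathcal I=\mathsf I(W;Y).$$

**Lemma 1:** Let Assumption 2 hold. Fix a protocol, a number $\eta\ge0$, and a chain with $W$ independent of $\xi$ and the links. Give the first $\lfloor N/2\rfloor$ agents the functions $\max\{d(\cdot,C[i])-\eta,0\}$, and give the other agents the zero function. Let $\bar{\mathcal L}$ be the loss averaged over $W$. Then some tracker satisfies
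$$\mathcal E+s^2\mathcal I\le18\bar{\mathcal L}+4T\eta^2 .$$

*Proof:* See Appendix I.

The next lemma gives three chains that are hard to track.

**Lemma 2:**

1. There is a chain for which every tracker has $\mathcal E\ge D^2/3$, and also
$$\mathcal E\ge TD^2/512\quad\text{or}\quad\mathcal I\ge M\ln2 .$$
2. Let $K$ be an integer with $1\le K\le\min\{T,M/4\}$, and let $0<\theta\le1/16$. There is a chain of affine subspaces for which every tracker has
$$\mathcal E\ge\frac{\theta^2TD^2}{32K}\quad\text{or}\quad\mathcal I\ge\frac{KM}{16}\ln\frac1\theta .$$
3. Let $m\ge6$ be an integer with $Mm3^m\le T$. There is a chain of boxes for which every tracker has
$$\mathcal E\ge\frac{TD^2}{16M\,27^m}\quad\text{or}\quad\mathcal I\ge\frac{Mm^2}8 .$$

*Proof:* See Appendix II.

In item 2, the subspaces lose one dimension at a time. A causal tracker that is close to the current subspace cannot reliably be close to the next one. Its offset from the next subspace therefore reveals the direction about to be removed, which carries order $M$ nats. Conditioning backward in time makes these $K$ contributions add.

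We can now state the main result.

**Theorem 1:** There is a universal constant $c>0$ with the following property. If Assumption 2 holds and $\rho\ge1$, then for every protocol there is a problem with
$$\mathcal L\ge c\,\Gamma=c\big[D^2+\sigma^2\Lambda(M+\Lambda)\big].$$
In this problem all functions are distances to closed convex sets, and $\Upsilon^\star$ contains a ball of radius $\sqrt{c\Gamma/T}$.

*Proof:* See Appendix III.

**Remark 1:**

1. If its last functions are repeated forever, the hard problem meets every condition that [1, Theorem 2] places on the functions, including the nonempty interior condition.
2. Theorem 1 also holds if agents transmit signals other than their estimates, provided that the expected transmitted energy per agent is added to (2). One applies (5) below to the transmitted signals. We make no claim when such separate signals are free.

Some of the remaining results use fixed weights, as does the application in [1, Sec. V].

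**Assumption 3:** Assumption 2 holds with $P[i]=A\otimes I_M$ for a fixed symmetric matrix $A=[a_{kl}]$ with non-negative entries.

**Theorem 2:** The method in (3) has the following properties.

1. Under Assumption 2, the choices $\mu_k[i]=1$ and $\beta[i]=\min\{1/4,\,D/(\sigma\sqrt T)\}$ give, on every problem,
$$\mathcal L\le\frac2\delta\max\{4D^2,\,D\sigma\sqrt T\}.$$
2. Let Assumption 3 hold, and let $M\ge2$ and $\epsilon'\in(0,1]$. For any deterministic $\beta[i]\in[0,1]$ and $\mu_k[i]\in[\epsilon',2)$, some problem has $\mathcal L\ge c'\sigma^2\sqrt T$. The constant $c'>0$ depends only on $N$, $D/\sigma$ and $\epsilon'$.

*Proof:* See Appendix IV.

For $1\le\rho\le M$ we have $M\Lambda\ge\rho\ln2$, so Theorems 1 and 2.1 give
$$(c\ln2)\big(D^2+D\sigma\sqrt T\big)\le\mathcal L^\star\le\frac8\delta\big(D^2+D\sigma\sqrt T\big).\tag{4}$$
In this range, no protocol improves on the worst-case loss of (3) by more than a universal multiple of $1/\delta$.

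## V. Signaling through the Estimates

We now show that Theorem 1 remains nearly tight for $\rho\ge M$. In this section Assumption 3 holds, we scale lengths so that $\sigma=1$, and constants in $O(\cdot)$ depend only on $A$ and $D/\sigma$.

*Step 1 – Broadcasting.* By (1), the graph of $A$ is connected. Let $a$ be its smallest positive edge weight, and let $b\ge1$ be an integer with $bM\ge2\ln T$. In the ball of radius $R=14\sqrt b/a$ in $\mathbb R^{bM}$, take a maximal $R/3$-separated set containing $0$. Comparing volumes shows that it has at least $3^{bM}$ points. These codewords encode $2^{bM}$ messages, with $0$ reserved for silence.

For each origin $o$, list the agents starting from $o$ so that every other agent has an earlier neighbor, called its parent. A *frame* consists of $N^2$ slots of $b$ instants, one for each origin $o$ and each agent $l$, in the listed order.

Each agent holds a *base point* and normally outputs it. In slot $(o,l)$, agent $l$ adds to its base point the successive blocks of a codeword. It uses its own codeword if $l=o$, and otherwise the one it decoded from its parent. If all base points equal $x$, a child $k$ of $l$ subtracts $x$ from its receptions and obtains $a_{kl}$ times the codeword plus noise. It decodes by minimum distance.

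*Step 2 – Dynamic problems with $\rho\ge M$.* Set $\tau=\sqrt{M/T}$ and $b=\lceil\log_2(5M^2)+2(\ln T)/M\rceil$. Each agent keeps a convex body $\mathcal K$, initially $\mathcal B(2D)$, and uses its centroid $x$ as base point. An agreed rule selects coordinates $v=S(h-x)$ in which $\mathcal K$ lies between $\mathcal B(1)$ and $\mathcal B(M)$.

Suppose that agent $k$ observes $\Theta_k[i](x)>\tau$ during a frame that ends without a change of $\mathcal K$. For one such $i$, it normalizes a subgradient at $x$ to a unit vector $g$. It writes the half-space $g^\top(h-x)\le0$ as $\tilde g^\top v\le0$ with $\|\tilde g\|=1$. In the next frame it broadcasts the point $g'$ nearest to $\tilde g$ in a fixed $1/(2M^2)$-net of the unit sphere of size at most $(5M^2)^M$.

At the end of a frame containing messages, each agent takes the message with the lowest origin and *cuts* $\mathcal K$ down to its part where $g'^\top v\le1/(2M)$.

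*Step 3 – Static problems.* Suppose that the functions do not depend on $i$, and let $Z_k$ be the zero set of agent $k$. The agents apply Fact 3 to $F=\frac1{2N}\sum_kd(\cdot,Z_k)^2$ for $t=\lceil(T/\ln2T)^{1/3}\rceil$ iterations. Each iteration takes one frame with base point $0$.

In iteration $j$, agent $k$ broadcasts $w_{j-1}-\operatorname{proj}_{Z_k}w_{j-1}$ to accuracy $D/t^2$. The average of these vectors is $\nabla F(w_{j-1})$. Each has norm at most $\|w_{j-1}-h^\star\|\le4D$, so $b=\lceil\log_2(9t^2)+2\ln T\rceil$ suffices. Afterward all agents output $x_t$.

**Theorem 3:** Under Assumption 3, with $\sigma=1$ and constants depending only on $A$ and $D/\sigma$:

1. If $\rho\ge M$, the protocol of Step 2 has $\mathcal L=O\big(\Lambda(M\ln2M+\Lambda)\big)$ on every problem.
2. For every $M$, the protocol of Step 3 has $\mathcal L=O\big(T^{1/3}(\ln2T)^{2/3}\big)$ on every static problem.

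*Proof:* See Appendix V.

Table I collects the results. Its first row follows from the proof of Theorem 2.1 with $\sigma=0$ and $\beta[i]=1/4$.

**Table I.** Minimax loss for fixed $A$, $D$ and $\sigma$, uniformly in $M$ and $T$.

| Functions | Links | Range | Minimax loss |
|---|---|---|---|
| dynamic | noiseless | all | $O(1)$ |
| static | noisy | all | $O(T^{1/3}(\ln2T)^{2/3})$ |
| dynamic | noisy | $1\le\rho\le M$ | exact order $\sqrt T$ |
| dynamic | noisy | $\rho\ge M$ | order between $\Lambda(M+\Lambda)$ and $\Lambda(M\ln2M+\Lambda)$ |

## VI. Conclusions

For Gaussian links and the loss (2), the method of [1] is minimax optimal, up to a factor $O(1/\delta)$, whenever $(\sigma/D)^2\le T\le(M\sigma/D)^2$. For fixed symmetric weights, fixed $D/\sigma$ and fixed $M\ge2$, its loss under the best deterministic gains grows as $\sqrt T$, whereas the minimax loss grows as $\ln^2T$.

Two gaps remain: the sharp dependence on the network, and the factor $\ln2M$ at intermediate horizons. The protocol attaining $\ln^2T$ computes exact centroids, and we do not claim that it is computationally efficient.

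## Appendix I: Proof of Lemma 1

Let $N_0=\lfloor N/2\rfloor$. An agent $k>N_0$ has only zero functions, so its estimates are functions of $Y_k=(\xi,y_k[1],\dots,y_k[T])$. They form a tracker, whose error and information we denote by $\mathcal E_k$ and $\mathcal I_k$.

Let $\mathbb Q$ be the law that $Y_k$ would have if the agent received $z_k[i]+n_k[i]$ at every time. This law does not depend on $W$. Hence $\mathcal I_k$ is at most the expected relative entropy of the law of $Y_k$ given $W$ with respect to $\mathbb Q$.

Given $W$, $\xi$ and the agent's earlier receptions, the true law of $y_k[i]$ is a mixture of Gaussians with means $(P[i]z[i])_k$ and covariance $s^2I$. The chain rule and the convexity of relative entropy give
$$s^2\mathcal I_k\le\frac12\sum_iE\big\|((P[i]-I)z[i])_k\big\|^2 .$$
Now $(P[i]-I)z[i]=(P[i]-I)(I-J)z[i]$, and $P[i]$ is independent of $z[i]$. By (1),
$$\sum_{k>N_0}s^2\mathcal I_k\le2\sum_iE\|(I-J)z[i]\|^2\le2N\bar{\mathcal L}.\tag{5}$$

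Next, let $\bar z$ be the average estimate, and omit the time index. For $k\le N_0$,
$$d(z_{N_0+k},C)\le\Theta_k(z_k)+\eta+\|z_k-\bar z\|+\|z_{N_0+k}-\bar z\|.$$
Squaring and summing yields $\sum_{k\le N_0}\mathcal E_{N_0+k}\le4N\bar{\mathcal L}+4N_0T\eta^2$. Add (5), divide by $N_0$, and use $N\le3N_0$. One of the agents $N_0+1,\dots,2N_0$ then satisfies the claim. ∎

## Appendix II: Proof of Lemma 2

**1)** Let $W=h^\star$ be uniform on $\mathcal B(D)$, and let $C[i]=\{h^\star\}$ for $i\ge2$. The treatment of the first instant needs care, because a tracker as defined in Section IV may use $C[i]$ when choosing $x[i]$. The trackers supplied by Lemma 1 are *strictly* causal: an agent with zero functions chooses $z_k[i]$ before receiving $y_k[i]$, so $x[i]$ depends on the chain only through $C[1],\dots,C[i-1]$. **The bound $\mathcal E\ge D^2/3$ in item 1 is asserted, and used, only for strictly causal trackers.** The other assertions of Lemma 2 hold for all trackers.

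Take $C[1]=\{h^\star\}$ as well. Under strict causality $x[1]$ is independent of $h^\star$, so
$$\mathcal E\ge E\|h^\star\|^2=\frac{MD^2}{M+2}\ge\frac{D^2}3 .$$

Suppose that $\mathcal E<TD^2/512$. By Markov's inequality, some $i$ satisfies $\Pr(\|x[i]-h^\star\|\le D/16)\ge1/2$. A fixed point lies within $D/16$ of $h^\star$ with probability at most $16^{-M}$. Fact 1 gives $\mathcal I\ge2M\ln2-\ln2\ge M\ln2$.

**2)** Note that $M\ge4K\ge4$. Let $W=(u_0,\dots,u_K)$ be a uniformly distributed orthonormal family in $\mathbb R^M$. Set $\tau=D/\sqrt{K+1}$ and $h^\star=\tau\sum_{l=0}^Ku_l$, so that $\|h^\star\|=D$. For $1\le j\le K$, define
$$C_j=h^\star+\operatorname{span}\{u_j,\dots,u_K\}=\tau\sum_{l<j}u_l+\operatorname{span}\{u_j,\dots,u_K\}.\tag{6}$$
The chain holds each $C_j$ in turn for $\lfloor T/K\rfloor\ge T/(2K)$ instants, and it keeps $C_K$ for any remaining time.

Suppose that $\mathcal E<\theta^2TD^2/(32K)$. In phase $j$, choose a deterministic instant minimizing $E\,d(x[i],C_j)^2$, and call the corresponding point $x_j$. Put $r=\theta\tau/\sqrt2$, so that $r^2\ge\theta^2D^2/(4K)$. Then
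$$\sum_{j=1}^K\Pr(d(x_j,C_j)>r)\le\frac{2K\mathcal E}{Tr^2}\le\frac K4.\tag{7}$$

Replacing $u_j$ by $-u_j$ preserves the law of $W$. By the second expression in (6), it also preserves $C_1,\dots,C_j$, and hence $x_j$. Therefore
$$\Pr(u_j^\top x_j\le0)\ge1/2.\tag{8}$$

Let $G_j=(h^\star,u_{j+1},\dots,u_K)$. Let $H_j$ be the orthogonal complement of these vectors, and let $\Pi_j$ be the projection onto $H_j$. We have $\dim H_j-1\ge M-K-1\ge M/2$, and
$$w_j:=\Pi_ju_j=u_j-\frac{u_0+\dots+u_j}{j+1},\qquad\|w_j\|^2=\frac j{j+1}\ge\frac12 .$$
By rotation invariance, $\hat w_j=w_j/\|w_j\|$ is uniform on the unit sphere of $H_j$ given $G_j$. Define the event
$$\mathcal A_j=\big\{d(\hat w_j,\operatorname{span}\{\Pi_jx_j\})\le\theta\big\}.$$

We first show that these events occur often. Write $x_j=h^\star+\sum_{l\ge j}a_lu_l+e$, with $e$ orthogonal to $u_j,\dots,u_K$. Then
$$\|e\|=d(x_j,C_j),\qquad a_j=u_j^\top x_j-\tau,\qquad\Pi_jx_j=a_jw_j+\Pi_je .$$
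If $u_j^\top x_j\le0$ and $\|e\|\le r$, then $|a_j|\ge\tau$, and
$$\Big\|\hat w_j-\frac{\Pi_jx_j}{a_j\|w_j\|}\Big\|\le\frac{\sqrt2\,r}\tau=\theta .$$
Thus (7) and (8) give $\sum_j\Pr(\mathcal A_j)\ge K/4$.

We next show that they are rare when the value of $Y$ is fixed in advance. The squared distance from a uniform unit vector in $\mathbb R^p$ to a fixed line has density proportional to $t^{(p-3)/2}(1-t)^{-1/2}$ on $(0,1)$. Substituting $t=\theta^2t'$ and using $1-\theta^2t'\ge1-t'$ shows that the distance is at most $\theta$ with probability at most $\theta^{p-1}$. So, for a fixed vector in place of $x_j$, the event $\mathcal A_j$ has probability at most $\theta^{M/2}$ given $G_j$. If the projection of that vector is zero, the event is impossible.

Apply the chain rule in the order $h^\star,u_K,\dots,u_1$, and then Fact 1:
$$\mathcal I\ge\sum_{j=1}^K\mathsf I(u_j;Y\mid G_j)\ge\frac{KM}8\ln\frac1\theta-K\ln2\ge\frac{KM}{16}\ln\frac1\theta .$$
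The last step uses $M\ge4$ and $\theta\le1/16$.

**3)** Put $L=Mm$, $Q=3^m$ and $r=D3^{-m}/\sqrt M$. For $1\le j\le L$, let $v_j$ be the standard basis vector with index congruent to $j$ modulo $M$, multiplied by $2D\,3^{-\lceil j/M\rceil}/\sqrt M$. Let $W$ consist of uniform signs $\zeta_j$ and uniform indices $q_j\in\{1,\dots,Q\}$, all independent. Define the nested boxes
$$C_j=\Big\{\sum_{l\le j}\zeta_lv_l+\sum_{l>j}t_lv_l:\ |t_l|\le1\Big\}\subset\mathcal B(D),\qquad0\le j\le L .$$
Summing a geometric series shows that the two boxes $C_j$ corresponding to $\zeta_j=\pm1$ are at distance at least $\|v_j\|\ge2r$.

Divide time into $L$ windows. Each consists of $Q$ slots of length $\ell=\lfloor T/(LQ)\rfloor\ge T/(2LQ)$. In window $j$, the chain equals $C_{j-1}$ through slot $q_j$ and equals $C_j$ afterward. Any remaining instants use $C_L$.

Call a slot of window $j$ *settled* if $d(x[i],C_j)<r$ at more than half of its instants. Let $\mathcal A_j$ be the event that $q_j$ is the last unsettled slot of that window.

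The points produced in slot $q_j$ do not depend on $\zeta_j$, and the slot is settled for at most one value of $\zeta_j$. It is therefore unsettled with probability at least $1/2$. Any later unsettled slot of the window contributes at least $\ell r^2/2$ to the summed squared distance. If $\mathcal E<TD^2/(16M27^m)$, it follows that
$$\sum_j\Pr(\mathcal A_j)\ge\frac L2-\frac{2\mathcal E}{\ell r^2}\ge\frac L4 .$$

The signs and $Y$ determine which slots are settled. Fact 1 thus applies with $U=q_j$, $G=(\zeta_1,\dots,\zeta_L,q_1,\dots,q_{j-1})$ and $\kappa=\ln Q$. Since $Q\ge256$, the chain rule gives
$$\mathcal I\ge\frac L4\ln Q-L\ln2\ge\frac L8\ln Q\ge\frac{Mm^2}8 .\qquad∎$$

## Appendix III: Proof of Theorem 1

Write $\mathcal S=\mathcal E+s^2\mathcal I$ for the strictly causal tracker supplied by Lemma 1. We show that one of the chains in Lemma 2 forces $\mathcal S\ge c_0\Gamma$, with $c_0$ universal, for every protocol and every $\eta$. We use
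$$TD^2=\sigma^2\rho^2,\qquad M\Lambda\le\rho,\qquad\Lambda^2\le2\rho .$$

Since $\rho\ge1$, Lemma 2.1 gives
$$\mathcal S\ge\max\{D^2/3,\ \sigma^2/512\}.\tag{9}$$
If $\rho>T$, then $\sigma^2\rho=TD^2/\rho<D^2$. Hence $\Gamma\le4D^2$, and (9) suffices. Assume from now on that $\rho\le T$.

*The term $\sigma^2\Lambda^2$.* For $\Lambda<24$, use (9). Otherwise put $m=\lfloor\Lambda/4\rfloor\ge\max\{6,\Lambda/5\}$. Then $27^m\le e^{0.83\Lambda}\le e^\Lambda-1=\rho/M$, and in particular $Mm3^m\le T$. Lemma 2.3 gives
$$\mathcal S\ge\sigma^2\min\{\rho/16,\ m^2/8\}\ge\sigma^2\Lambda^2/200 .$$

*The term $\sigma^2M\Lambda$.* For $M\le3$ we have $M\Lambda\le\frac32(1+\Lambda^2)$, so the preceding bounds suffice. For $M\ge4$, apply Lemma 2.2 with $K=\lfloor\min\{\rho,M/4\}\rfloor$ and $\theta=\frac1{16}\sqrt{K/\rho}$:
$$\mathcal S\ge\sigma^2\min\Big\{\frac\rho{2^{13}},\ \frac K{32}\ln\frac{256\rho}K\Big\}.$$
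If $\rho\le M/4$, then $K\ge\rho/2\ge M\Lambda/2$ and the logarithm exceeds $1$. Otherwise $K\ge M/8$ and the logarithm exceeds $\Lambda$. In both cases $\mathcal S\ge2^{-13}\sigma^2M\Lambda$.

Choosing the chain with the largest of these bounds gives $\mathcal S\ge c_0\Gamma$. Now set $c=c_0/22$ and $\eta^2=c\Gamma/T$. Lemma 1 yields $\bar{\mathcal L}\ge c\Gamma$, so some realization of $W$ has $\mathcal L\ge c\Gamma$. Its functions are distances to $C[i]+\mathcal B(\eta)$ or to $\mathbb R^M$, and they all vanish on $h^\star+\mathcal B(\eta)$. ∎

## Appendix IV: Proof of Theorem 2

**1)** This is a finite-horizon form of the computation in [1, Appendix II]. Let $\psi^\star$ consist of $N$ copies of $h^\star$, and let $\beta$ be the constant gain. The subgradient inequality gives
$$\|z[i]-\psi^\star\|^2\le\|\psi[i]-\psi^\star\|^2-\sum_k\|\alpha_k[i]\|^2 .$$
The Lipschitz condition gives $\Theta_k[i](z_k[i])\le\Theta_k[i](h_k[i])+\|\alpha_k[i]\|\le2\|\alpha_k[i]\|$. Expanding the consensus step and using (1), we obtain
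$$E\|\psi[i+1]-\psi^\star\|^2\le E\|z[i]-\psi^\star\|^2-2\beta(1-\beta)\delta\,E\|(I-J)z[i]\|^2+N\beta^2\sigma^2 .$$
Sum over $i$ and use $\beta\le1/4$. This gives $\beta\delta\mathcal L\le D^2+T\beta^2\sigma^2\le2D^2$, as claimed.

**2)** Scale so that $\sigma=1$. Write $\beta_i=\beta[i]$ and $B=\sum_{i<T}\beta_i$.

*Case $B\ge100\sqrt T$.* Let all functions be zero. Take a unit eigenvector $q\perp\mathbf 1$ of $A$, with eigenvalue $1-\lambda$, where $0<\lambda\le2$. Define
$$U_i=E\|(q^\top\otimes I_M)z[i]\|^2+1/T,\qquad f_i=\ln\min\{U_i,1\}\in[-\ln T,0].$$
Then $\sum_iU_i\le N\mathcal L+1$ and $U_{i+1}\ge(1-\lambda\beta_i)^2U_i+\beta_i^2$.

We always have $f_{i+1}-f_i\ge-12\beta_i$. For $\beta_i\le1/4$ this follows from $(1-\lambda\beta_i)^2\ge e^{-8\beta_i}$. For $\beta_i>1/4$ it follows from $U_{i+1}\ge1/16$.

If $\beta_i\ge16U_{i+1}$, then $\beta_i\le1/16$ and $U_{i+1}<1$. Moreover,
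$$e^{-8\beta_i}U_i\le U_{i+1}-\beta_i^2\le e^{-16\beta_i}U_{i+1},$$
so $f_{i+1}-f_i\ge8\beta_i$.

Together these bounds give $8\beta_i\le f_{i+1}-f_i+320U_{i+1}$ for every $i<T$. Summing yields $8B\le\ln T+320(N\mathcal L+1)$, and hence $N\mathcal L\ge\sqrt T$.

*Case $B<100\sqrt T$.* Fix $h^\star$ of norm $D$, and move the origin to $h^\star$. Put $r=\epsilon'D/(20\sqrt{1+4B})$. We construct the functions along the deterministic trajectory obtained by deleting the noise.

All functions are zero, except that we *push* agent 1 whenever $\|(I-J)\psi[i]\|<r$. A push gives it the distance function of a hyperplane through the origin at distance $5r/\mu_1[i]\le D/4$ from $h_1[i]$. Since $M\ge2$, such a hyperplane exists if $\|h_1[i]\|\ge D/4$. The resulting step $\phi=h_1[i]-z_1[i]$ satisfies $\|\phi\|=5r$ and $h_1[i]^\top\phi=25r^2/\mu_1[i]$. After a push,
$$\|(I-J)z[i]\|\ge5r\sqrt{1-1/N}-r\ge2r .$$

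A consensus step multiplies the norm of the disagreement by at least $1-2\beta_i$. The gains between consecutive pushes therefore sum to more than $1/4$, and there are at most $1+4B$ pushes.

Consensus steps preserve the average $\bar h$, which initially has norm $D$. At a push, $\|\bar h-h_1[i]\|<r$, so $\|\bar h\|^2$ decreases by at most $\frac2N|\bar h^\top\phi|\le30r^2/\epsilon'$. The total decrease is below $D^2/10$. By induction, $\|h_1[i]\|\ge D/2-r\ge D/4$ at every push, so the construction is well defined.

Now fix these functions and restore the noise. All updates are affine, so $Ez[i]$ follows the deterministic trajectory. Along it, $\|(I-J)Ez[i]\|\ge r$ for all $i$. Jensen's inequality gives
$$N\mathcal L\ge Tr^2\ge\frac{\epsilon'^2D^2\sqrt T}{400\cdot401}.\qquad∎$$

## Appendix V: Proof of Theorem 3

In both protocols, base points and final outputs stay in $\mathcal B(2D)$, even after decoding errors. Codewords have squared norm $O(b)$, and $\Theta_k[i](z)\le\|z\|+D$. So, on every outcome, a frame costs $O(b)$ and the whole horizon costs $O(T+b)$.

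After multiplication by an edge weight, codewords are at least $14\sqrt b/3>2\sqrt{5b}$ apart. Decoding is thus correct whenever the receiver's noise in the slot has squared norm at most $5b$. By the chi-square Chernoff bound, this fails with probability at most $(5e^{-4})^{bM/2}\le e^{-bM}\le T^{-2}$.

The probability of any decoding error is therefore at most $N/T$, and errors contribute $O(b)$ to $\mathcal L$. In what follows we assume that none occurs, so that all agents hold the same messages and base points.

**1)** Consider a cut, and let $\tilde{\mathcal K}$ be the body in the coordinates $v$. If $v\in\tilde{\mathcal K}$ and $\tilde g^\top v\le0$, then $g'^\top v\le M/(2M^2)$. Hence the cut retains every point of $\mathcal K$ with $g^\top(h-x)\le0$.

Since $g'\in\tilde{\mathcal K}$, the removed part contains
$$\frac{g'}{2M}+\Big(1-\frac1{2M}\Big)\{v\in\tilde{\mathcal K}:g'^\top v>0\}.$$
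By Fact 2.1, the cut removes at least a fraction $(1-\frac1{2M})^M/e\ge1/(2e)$ of the volume.

The subgradient inequality and the Lipschitz condition give $g^\top(h^\star-x)\le-\tau$. Also $\tau\sqrt M=DM/\rho\le D$. After $m$ cuts with unquantized normals $g_1,\dots,g_m$, the body therefore contains
$$h^\star+\{w:\|w\|_\infty\le\tau,\ |g_j^\top w|\le\tau\text{ for }j\le m\}.$$
The matrix defining this polytope has $M+m$ unit rows. By Fact 2.3 and the arithmetic–geometric mean inequality, its volume is at least $(2\tau)^M(1+m/M)^{-M/2}$. The initial volume is at most $(2D)^M(2\pi e/M)^{M/2}$. Comparing the two gives
$$\frac m{2eM}\le\ln\frac\rho M+\frac12\ln\Big(2\pi e\Big(1+\frac mM\Big)\Big).$$
Since $\Lambda\ge\ln2$, we conclude that $m=O(M\Lambda)$.

Set aside the frames ending with a cut, the frames just before them, and the last two frames. In every other frame, all agents output $x$ and all costs are at most $\tau$. Hence
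$$\mathcal L\le T\tau^2+O((m+1)b)=O\big(\Lambda(M\ln2M+\ln T)\big).$$
The claim follows from $\ln T\le2\Lambda+2\ln M+O(1)$.

**2)** The function $F$ is convex, has 1-Lipschitz gradient, and vanishes at $h^\star$. The gradient errors have norm at most $D/t^2$, so Fact 3 gives $F(x_t)\le18D^2/t^2$. Since $\Theta_k\le d(\cdot,Z_k)$, each instant after the first $t$ frames costs at most $2F(x_t)$. Thus
$$\mathcal L=O(tb+T/t^2)=O\big(T^{1/3}(\ln2T)^{2/3}\big).$$
The bound also holds if the horizon ends during those frames. ∎
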